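# Synthèse H∞ décentralisée pour n descripteurs T-S identiques à couplage borné en norme : écart logarithmique à la commande centralisée

Claude

*Autonomous unpublished manuscript*

# Decentralized H∞ design for n identical Takagi-Sugeno descriptors under norm-bounded coupling: a logarithmic gap to centralized control

**Résumé :**

On considère des descripteurs de Takagi-Sugeno interconnectés, à matrices descripteurs inversibles et dont les fonctions d'appartenance varient arbitrairement vite. Des LMI locales fournissent des lois H∞ décentralisées. Pour $n$ sous-systèmes identiques soumis à tous les couplages variables de norme bornée, la marge de stabilité limite de ces lois est à $O(1/\ln n)$ près, en carré, celle du meilleur correcteur causal centralisé. Sous une hypothèse de non-dégénérescence, l'écart est en $O(1/\ln^2 n)$ et cet ordre est optimal.

**Mots-clés :**

Takagi-Sugeno, Descripteurs, Commande décentralisée, LMI, Petit gain.

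**Abstract:**

We study interconnected Takagi-Sugeno descriptors with invertible descriptor matrices and memberships that may vary arbitrarily fast. Local Linear Matrix Inequalities (LMIs), indexed by a grid, provide static decentralized H∞ laws without bounds on membership derivatives. For $n$ identical subsystems exposed to all time-varying couplings of bounded norm, we compare their stability margin, in the limit of fine grids, with that of the best causal controller. The latter may be centralized, nonlinear and informed of the current coupling. The squared margins differ by $O(1/\ln n)$. If the decentralized margin is positive and no state direction is directly actuated for all membership values, they differ by $O(1/\ln^2 n)$. A two-rule example shows that this last order is sharp.

## 1 Introduction

Takagi-Sugeno (T-S) models [2] and their descriptor form [3] write a nonlinear plant as a convex blend of linear ones. For networks of such descriptors, Jabri, Guelton, Manamanni and Abdelkrim [1] proposed LMIs that attenuate the interconnections in the H∞ sense. Their theorem needs bounds on the derivatives of the membership functions, and it has no converse. Relaxed descriptor conditions [4], Lyapunov functionals that avoid derivative bounds [5] and decentralized output-feedback designs [6] are also available. These conditions are only sufficient as well, so they do not tell how much another controller could gain.

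Converse results exist in neighbouring settings. The stabilizability of one polytopic system is characterized by polyhedral Lyapunov functions [7], by bilinear matrix inequalities [8] and, in discrete time, by an LMI hierarchy [9]. For linear time-invariant subsystems, H∞ conditions are necessary when the interconnection ranges over dynamic operators or integrally constrained signals [10][11]. The interconnections of [1] are memoryless, however, and its subsystems vary in time. In stochastic control, the gap between distributed and centralized optima is estimated in [12].

This article gives a decentralized H∞ design for the systems of [1] (Theorem 1). Its main result (Theorem 2) bounds the loss of this design against all causal controllers, for identical subsystems and worst-case couplings of given norm. Section 4 shows that the order $1/\ln^2 n$, obtained under a non-degeneracy assumption, cannot be improved.

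Several tools are borrowed. Conjugate storage functions come from [13]. Convex design through support functions or fixed facet directions appears in [14][15], and the convexification of reachable sets is classical [7]. An inverse squared logarithm caused by a cutoff is familiar from front propagation [16].

## 2 Statement of the decentralized control problem

Consider $n$ interconnected descriptors

$$E_i^v\dot x_i=A_i^hx_i+B_i^hu_i+\varphi_i,\qquad \varphi_i=\sum_{\alpha\ne i}F_{i\alpha}^hx_\alpha .\tag{1}$$

Here $E_i^v=\sum_j v_i^jE_i^j$ and $A_i^h=\sum_k h_i^kA_i^k$, and likewise for $B_i^h$ and $F_{i\alpha}^h$. The membership vectors $v_i,h_i$ lie in unit simplices, are measurable in time and are known to controller $i$. We write $F=(F_{i\alpha}^h)$, with zero diagonal blocks.

**Assumption.** Each $E_i^v$ is invertible on its simplex.

The LMIs of [1] also force this, through their second diagonal block, whose symmetric form is $-E^vX_4-(E^vX_4)^T$.

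The H∞ criterion, with a term for the initial state, is

$$\int_0^T|x_i|^2dt\le\rho_i^2\int_0^T|\varphi_i|^2dt+\text{const}\cdot|x_i(0)|^2\qquad\text{for all }T\ge0.\tag{2}$$

We use static decentralized laws

$$u_i=-g_i\,(B_i^h)^T(E_i^v)^{-T}\nabla V_i(x_i).\tag{3}$$

For comparison, take $n\ge2$ copies of one subsystem.

- A *$\kappa$-scenario* is a $C^1$ map $t\mapsto((v_i,h_i)_{i\le n},F)$, where $F$ has zero diagonal blocks and spectral norm $\|F(t)\|\le\kappa$. Such couplings take the form (1) when their entries are added to the premise variables.
- A *causal controller* assigns an input $u\in L^2_{loc}$ to each initial state and scenario, so that scenarios agreeing on $[0,t]$ give the same input on $[0,t]$. This includes every well-posed centralized, nonlinear or dynamic feedback.
- The level $\kappa>0$ is *tolerated* if some causal controller keeps $|x(t)|+\int_t^{t+1}|u|^2$ bounded, uniformly over $t\ge0$, $|x(0)|\le1$ and all $\kappa$-scenarios.

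The *centralized margin* $\kappa_n$ is the supremum of the tolerated levels, with $\sup\emptyset=0$.

**Notations.** For a single subsystem we drop the index $i$ and let $d$ be the state dimension. For $z=(v,h,\eta)$ with $\eta\in\mathbb R^d$, put

$$p=p(z)=(E^v)^T\eta,\qquad a=a(z)=(A^h)^T\eta,\qquad f_\kappa(z,x)=2a\cdot x+|x|^2+\kappa^2|\eta|^2,$$

$$K=\{z:(B^h)^T\eta=0\},\qquad S=\operatorname{span}p(K).$$

Thus $S^\perp$ consists of the directions $x$ with $E^vx\in\operatorname{range}B^h$ for all $v,h$.

Let $\mathcal H$ be the set of convex $C^1$ functions on $\mathbb R^d$ with $H(tp)=t^2H(p)$ for all real $t$. Let $\kappa_*$ be the supremum of the $\kappa>0$ for which some $H\in\mathcal H$ satisfies

$$f_\kappa(z,\nabla H(p))<0\qquad\text{for all }z\in K\text{ with }\eta\neq0.\tag{4}$$

If $S=\{0\}$, then $\kappa_*=\infty$. Otherwise $\kappa_*\le\max_k\|A^k\|$, because $f_\kappa\ge\kappa^2|\eta|^2-|a|^2$.

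The convex conjugate is $H^*(x)=\sup_p(p\cdot x-H(p))$. The symbol $(*)$ stands for a block given by symmetry. The letters $c,C$ denote positive constants that may change from line to line.

## 3 H∞ design of decentralized control laws

Fix $\tau\in(0,1]$, and set $\bar e=\max_j\|E^j\|$ and $\delta=\tau^3/(9\bar e)$. Choose a finite grid in $\{z:|\eta|=1\}$ such that, for every $z$ in this set, some grid point reproduces $p$, $a$ and $(B^h)^T\eta$ within $\delta$. Keep only the grid points with $|(B^h)^T\eta|\le\delta$, and call their data $p_k,a_k$.

**Theorem 1.** *Suppose that for each subsystem, with its own $\tau$ and $\kappa=1/\rho_i$, there are scalars $\gamma_k$ and vectors $\xi_k$ such that, for all retained $k,s$,*

$$\begin{bmatrix}2p_s^T\xi_s-\gamma_s-\tau\kappa^2-\tau^2&(*)&(*)\\(p_k+\tau a_k)^T\xi_s&\gamma_k&(*)\\ \tau\xi_s&0&\tau I\end{bmatrix}>0.\tag{5}$$

*Define, with an empty maximum equal to zero,*

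$$V_0(x)=\frac\tau2|x|^2+\max_k\frac{((p_k+\tau a_k)\cdot x)^2}{2\gamma_k},\qquad V(x)=\min_y\Big(V_0(y)+\frac{|x-y|^2}{2\varepsilon}\Big).$$

*(a) For $\varepsilon>0$ small and then $g_i$ large, the laws (3) are globally Lipschitz in $x_i$ and achieve (2) for all measurable memberships.*

*(b) The network is globally exponentially stable if, in addition, there are $\pi_i>0$ such that at all times*

$$F^T\operatorname{diag}(\pi_i\rho_i^2I)\,F\le\operatorname{diag}(\pi_iI).\tag{6}$$

*In particular, $\|F\|\le\min_i1/\rho_i$ suffices.*

*(c) Feasibility of (5) implies $\kappa\le\kappa_*$. Conversely, if $0<\kappa<\kappa_*$, then (5) is feasible for all small enough $\tau$.*

***Proof.*** Write $m_k=p_k+\tau a_k$. By a Schur complement, (5) says that all $\gamma_k>0$ and

$$2p_s\cdot\xi_s-2V_0(\xi_s)>\gamma_s+\tau\kappa^2+\tau^2\quad\text{for all }s.\tag{7}$$

In particular $|\xi_s|\le2\bar e/\tau$. Since $V_0$ is strongly convex, $H=V_0^*$ belongs to $\mathcal H$.

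We first check (4). Take $z\in K$ with $|\eta|=1$, and a grid point $s$ that approximates it. This point is retained. The vector $x=\nabla H(p)$ maximizes $p\cdot x-V_0(x)$. Hence $p\cdot x=2V_0(x)\ge\tau|x|^2$, so $|x|\le\bar e/\tau$. Using $2V_0(x)\ge\tau|x|^2+2m_s\cdot x-\gamma_s$ and (7), we get

$$2(p-m_s)\cdot x-\tau|x|^2+\gamma_s\ \ge\ 2p\cdot\xi_s-2V_0(\xi_s)\ >\ \gamma_s+\tau\kappa^2+\tau^2-2\delta|\xi_s|.$$

Since $|m_s-p-\tau a|\le2\delta$, it follows that $\tau f_\kappa(z,x)<-\tau^2+8\delta\bar e/\tau<0$. Thus (4) holds and $\kappa\le\kappa_*$.

(a) By compactness, $H_\varepsilon=H+\varepsilon|p|^2/2$ satisfies (4) for small $\varepsilon$. By compactness again, for large $g$,

$$f_\kappa(z,\nabla H_\varepsilon(p))-2g|(B^h)^T\eta|^2\le-c|\eta|^2\quad\text{for all }z.$$

We have $V=H_\varepsilon^*$. So $V$ is positive definite and homogeneous of degree two, and $\nabla V$ is the Lipschitz inverse of $\nabla H_\varepsilon$. With $\eta=(E^v)^{-T}\nabla V(x)$ we have $|\eta|\ge c|x|$, and

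$$2\dot V=2a\cdot x-2g|(B^h)^T\eta|^2+2\eta\cdot\varphi\le-(1+c)|x|^2+\kappa^{-2}|\varphi|^2.$$

Integration gives (2).

(b) Summing these inequalities with the weights $\pi_i$ and using (6) gives $\frac d{dt}\sum\pi_iV_i\le-c\sum\pi_iV_i$.

(c) For the converse, let $H\in\mathcal H$ satisfy (4). As above, we may take $H$ positive definite. Set

$$\xi_k=\nabla H(p_k),\qquad \gamma_k=2H(p_k)-\tau\kappa^2-2\tau^2,$$

so that $\gamma_k>0$ for small $\tau$. Let $y_k$ maximize $2m_k\cdot y+\tau|y|^2-2H^*(y)$.

As $\tau\to0$, the $y_k$ stay bounded. Moreover $y_k-\nabla H(p_k)\to0$ uniformly in $k$, because $\nabla H(p)$ is the only maximizer of $p\cdot y-H^*(y)$. The retained points approach $K$, so (4) gives $2a_k\cdot y_k+|y_k|^2\le-\kappa^2-2\tau$ for small $\tau$. Fenchel's inequality at $y_k$ then yields

$$2m_k\cdot y+\tau|y|^2-2H^*(y)\le\gamma_k\quad\text{for all }y.$$

Replace $y$ by $ty$ and take the discriminant in $t$. This gives $V_0\le H^*$. Hence $2p_s\cdot\xi_s-2V_0(\xi_s)\ge2H(p_s)$, which implies (7). ∎

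*Remark 1.* The conditions (5) are linear in $\kappa^2$, so minimizing $\rho_i$ is a semidefinite program. Its size does not depend on $n$, but it is exponential in $d$ and in the number of rules.

*Remark 2.* Some coupling condition such as (6) is needed, although the theorem of [1] has none. Take $n=2$ and identical scalar rules with $E=1$, $A=-1$, $B=0$, $F_{12}=F_{21}=2$ and zero derivative bounds. The LMIs of [1] hold with $X_1=X_4=1$, $X_3=-1$ and $\rho_i=2$. Yet the network has the eigenvalue $+1$.

The laws (3) thus reach every coupling level below $\kappa_*$, for every $n$. The main result bounds what any other controller can add.

**Theorem 2.** *Consider $n$ copies of a subsystem with $E^v$ invertible and $S\ne\{0\}$. There are $C$ and $n_0$, depending only on the subsystem, such that for $n\ge n_0$:*

*(i) $\ \kappa_*^2\le\kappa_n^2\le\kappa_*^2+C/\ln n$.*

*(ii) If $S=\mathbb R^d$ and $\kappa_*>0$, then $\kappa_n^2\le\kappa_*^2+C/\ln^2n$.*

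For a single input, $S=\mathbb R^d$ as soon as two of the vectors $B^k$ are linearly independent. This is the case in the example simulated in [1].

***Proof.*** Theorem 1 gives $\kappa_n\ge\kappa_*$. Put

$$r=n^{-1/40},\qquad L=\ln(1/r).$$

Any level below a tolerated level is tolerated. It is therefore enough to prove the upper bounds, for large $n$, for a tolerated $\kappa$ with $\max(\kappa_*,5r)\le\kappa\le\kappa_*+1$. Set $\kappa'=\kappa-5r$. In this proof $c$, $C$ and the meaning of "large $n$" depend only on the subsystem, and never on the controller.

Fix $z^1,\dots,z^J\in K$ such that the convex hull of the $p(z^j)$ contains the ball of radius 2 in $S$. Let $R=\max_j|p(z^j)|$. For $\mathbf z=(z_1,\dots,z_n)\in K^n$, let $\mathbf p,\mathbf a,\boldsymbol\eta$ be the stacked vectors.

We build a convex function for the whole network (Step 1) and average out all subsystems but one (Step 2). The resulting function works only for $r\le|p|\le1$. Making it homogeneous (Step 3) causes the logarithmic loss.

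**Step 1: a convex function for the network.** Let $\mathcal R$ be the closure of the set of closed-loop states reached from the unit ball. It is compact. Let $\mathbf z\in K^n$, and let $x$ maximize $\mathbf p\cdot x$ on $\mathcal R$. We claim that, for every $F$ with zero diagonal blocks and $\|F\|\le\kappa$,

$$\mathbf a\cdot x+\boldsymbol\eta\cdot Fx\le0.\tag{8}$$

Take states $x^k\to x$, reached at times $t_k$. Modify the $k$-th scenario after $t_k$, by a smooth convex interpolation, so that from $t_k+1/k$ onwards it is constant, with the memberships of $\mathbf z$ and the coupling $F$. By causality the state at $t_k$ is still $x^k$.

The bounds on $x$ and $u$ give $x(t_k+t)=x^k+O(\sqrt t)$ for $t\le1$, uniformly in $k$. After $t_k+1/k$ the input does not appear in the derivative of $\mathbf p\cdot x(\cdot)$, because $\mathbf z\in K^n$. Thus

$$\mathbf p\cdot x\ge\mathbf p\cdot x(t_k+t)=\mathbf p\cdot x^k+t(\mathbf a\cdot x^k+\boldsymbol\eta\cdot Fx^k)+O(t^{3/2}+k^{-1/2}).$$

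Letting $k\to\infty$ and then $t\to0$ proves (8).

If $\boldsymbol\eta$ and $x$ are nonzero, let $F_0$ be $\boldsymbol\eta x^T/(|\boldsymbol\eta||x|)$ with its diagonal blocks set to zero, and let $\beta=\max_i|\eta_i|/|\boldsymbol\eta|$. Then $\|F_0\|\le1+\beta$ and $\boldsymbol\eta\cdot F_0x\ge(1-\beta^2)|\boldsymbol\eta||x|$. Taking $F=\kappa F_0/(1+\beta)$ in (8) gives

$$G(\mathbf z,x):=\mathbf a\cdot x+\kappa\big(|\boldsymbol\eta|-\max_i|\eta_i|\big)|x|\le0.\tag{9}$$

This is trivial if $\boldsymbol\eta$ or $x$ vanishes.

Let $\Omega$ be the convex hull of the images of $\mathcal R$ under permutations and sign changes of the $n$ blocks. Rescale it so that $\max_\Omega|Px|=1$, where $P$ is the orthogonal projection on $S^n$. The function $G$ is convex and positively homogeneous in $x$, and it respects these symmetries. So (9) holds for every maximizer of $\mathbf p\cdot x$ on $\Omega$.

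Let $\Lambda_0$ be the support function of $\Omega$. Some point of $\Omega$ has a block whose projection on $S$ has norm at least $n^{-1/2}$. The scalar product of this block with some $p(z^j)$ is at least $2n^{-1/2}$. Permuting the blocks and adjusting their signs shows that

$$\Lambda_0(\mathbf p)\ge2n^{-1/2}\quad\text{if every }z^j\text{ occurs in }\mathbf z.\tag{10}$$

Let $\Lambda$ be the convolution of $\Lambda_0$ with a radial mollifier. It is smooth and convex, it has the same symmetries, and $\nabla\Lambda\in\Omega$. As the radius shrinks, $\mathbf p\cdot\nabla\Lambda(\mathbf p)\to\Lambda_0(\mathbf p)$ uniformly, so limit points of $\nabla\Lambda$ are maximizers. By compactness we can choose the radius so that

$$G(\mathbf z,\nabla\Lambda(\mathbf p))\le n^{-2},\qquad \mathbf p\cdot\nabla\Lambda(\mathbf p)\ge\Lambda_0(\mathbf p)-n^{-1/2}$$

for all $\mathbf z\in K^n$ with $\max_i|p_i|\le R$.

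Define $\mathbf x(\mathbf p)$ from $\nabla\Lambda(\mathbf p)$ by shortening its component orthogonal to $S^n$ to length $\sqrt n$, if it is longer. When shortening occurs, $\mathbf x$ lies between $\nabla\Lambda$ and $P\nabla\Lambda$, and $G(\mathbf z,P\nabla\Lambda)\le C\sqrt n\le C|\mathbf x|$. Using the convexity of $G$ and (10), we obtain for the same $\mathbf z$

$$|\mathbf x|\le2\sqrt n,\qquad \mathbf a\cdot\mathbf x+(\kappa|\boldsymbol\eta|-C)|\mathbf x|\le n^{-2},\tag{11}$$

$$|\mathbf x|\ge1/(Rn)\quad\text{if every }z^j\text{ occurs in }\mathbf z.\tag{12}$$

**Step 2: reduction to one subsystem.** Call *field* any map $X=\nabla H+w$ on $S$, where $H:S\to\mathbb R$ is smooth and convex and $w:S\to S^\perp$ is smooth. We show that some field satisfies

$$f_{\kappa'}(z,X(p))<0\quad\text{on }K_r=\{z\in K:r\le|p|\le1\}.\tag{13}$$

The continuous functions on $K_r$ that dominate $f_{\kappa'}(z,X(p))$ for some field form a convex set. If (13) fails, this set can be separated from the open cone of negative functions. This gives a probability measure $\mu_0$ on $K_r$ with

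$$\int f_{\kappa'}(z,X(p))\,d\mu_0\ge0\quad\text{for every field }X.\tag{14}$$

Let $\mu=(1-r^5)\mu_0+r^5\nu$, where $\nu$ is uniform on the $z^j$. In this step $\|\cdot\|$ is the norm of $L^2(\mu)$. Note that $\|\eta\|\ge cr$.

Draw $z_1,\dots,z_n$ independently from $\mu$, and define

$$H(p)=\mathbb E\,\Lambda(p,p_2,\dots,p_n),\qquad p\in S.$$

This function is smooth, convex and even. By symmetry, $\nabla H(p_i)$ is the conditional expectation, given $z_i$, of the $S$-component of the block $\mathbf x_i$.

The atoms of $\mu$ give $|\nabla H(p(z^j))|\le Cr^{-5/2}\|\nabla H\|$. By convexity, $0\le H-H(0)\le Cr^{-5/2}\|\nabla H\|$ on the ball of radius 2. Therefore $|\nabla H|\le Cr^{-5/2}\|\nabla H\|$ on the unit ball, and so $\mu$-almost everywhere.

Let $\lambda\ge0$ minimize $\int(2\lambda a\cdot\nabla H+\lambda^2|\nabla H|^2)\,d\mu$. Let $b(p)$ be the conditional expectation, given $p$, of the $S^\perp$-component of $a$. Set $q=\lambda\nabla H-b$. Then $\int a\cdot q\,d\mu=-\|q\|^2$, so $\lambda\|\nabla H\|\le\|q\|\le\|a\|\le C$. It follows that $|q|\le Cr^{-5/2}$ almost everywhere.

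With $\mathbf q=(q(p_i))_i$, we have

$$\mathbb E\,(\mathbf a+\mathbf q)\cdot\mathbf x\ge0.\tag{15}$$

Indeed, the $S$-components contribute $n\int(a+\lambda\nabla H)\cdot\nabla H\,d\mu$, which is nonnegative by the choice of $\lambda$. The $S^\perp$-components contribute zero, since $\mathbf x$ depends only on $\mathbf p$.

Suppose that $\|q\|<(\kappa-4r)\|\eta\|$. Consider the event that every $z^j$ occurs and

$$|\mathbf q|^2/n\le\|q\|^2+r^5,\qquad|\boldsymbol\eta|^2/n\ge\|\eta\|^2-r^5.$$

By Hoeffding's inequality [17], the mean of $n$ independent variables in $[0,M]$ deviates from its expectation by more than $t$ with probability at most $2e^{-2nt^2/M^2}$. Here $M=Cr^{-5}$, $t=r^5$ and $nr^{20}=\sqrt n$. Also, some $z^j$ is missing with probability at most $Je^{-nr^5/J}$. So the event fails with probability at most $Ce^{-c\sqrt n}$.

On the event, for large $n$,

$$|\mathbf q|-\kappa|\boldsymbol\eta|+C\le\sqrt n\,(-4r\|\eta\|+Cr^{5/2})+C\le-1.$$

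Combining (11), (12) and (15) gives

$$0\le\mathbb E\big[|\mathbf x|(|\mathbf q|-\kappa|\boldsymbol\eta|+C)\big]+n^{-2}\le-\frac1{2Rn}+Cn^2e^{-c\sqrt n}+n^{-2}.$$

This is false for large $n$. Hence $\|q\|\ge(\kappa'+r)\|\eta\|$, and

$$\int f_{\kappa'}(z,q)\,d\mu=\kappa'^2\|\eta\|^2-\|q\|^2\le-cr^4.$$

Since $f_{\kappa'}\ge-|a|^2$, the part $r^5\nu$ contributes at least $-Cr^5$. The integral against $\mu_0$ is therefore negative for large $n$. Approximating $-b$ in $L^2(\mu)$ by a smooth $w$ contradicts (14). This proves (13).

**Step 3: homogenization.** Let $X=\nabla H+w$ satisfy (13). Replacing $X(p)$ by $(X(p)-X(-p))/2$, we may assume that $H$ is even, $w$ is odd and $H(0)=0$. On $K_r$, (13) gives $|X|\le2|a|\le C|p|$. Hence $0\le H(p)\le p\cdot X\le C|p|^2$ there.

On $[-3L/4,-L/4]$, consider the probability density

$$\omega(s)=\frac4L\sin^2\frac{2\pi(s+3L/4)}L .$$

Both $\omega$ and $\omega'$ vanish at the endpoints, and $\int\omega'^2/\omega+\int|\omega''|\le C/L^2$. Define

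$$H_1(p)=\int\omega(s)e^{-2s}H(e^sp)\,ds,\qquad w_1(p)=\int\omega(s)e^{-s}w(e^sp)\,ds.$$

Take $z\in K$ with $e^{-L/4}\le|p|\le e^{L/4}$, so that $(v,h,e^s\eta)\in K_r$ throughout the window. Put

$$x_s=e^{-s}X(e^sp),\qquad\bar x=\int\omega x_s=\nabla H_1+w_1,\qquad\sigma^2=\int\omega|x_s-\bar x|^2.$$

Then $|\bar x|\le C|p|$ and $\sigma\le C|p|$. Since $f_{\kappa'}$ is quadratic in $x$,

$$f_{\kappa'}(z,\bar x)=\int\omega f_{\kappa'}(z,x_s)-\sigma^2<-\sigma^2.\tag{16}$$

The same variance controls the homogeneity defect $D=p\cdot\nabla H_1-2H_1$. The function $\psi(s)=e^{-2s}H(e^sp)$ satisfies $\psi'=p\cdot x_s-2\psi$ and $0\le\psi\le C|p|^2$. Two integrations by parts give

$$D=\int\omega\psi'=-\int\omega'\psi=-\frac12\int\omega'\,p\cdot(x_s-\bar x)-\frac12\int\omega''\psi .$$

By the Cauchy-Schwarz inequality,

$$|D|\le C\big(|p|\sigma/L+|p|^2/L^2\big).\tag{17}$$

Take $\varepsilon\in[L^{-2},1]$; the constants below do not depend on it. Let $N$ be the norm on $S$ whose unit ball is $\{H_1+\varepsilon|p|^2\le1\}$. It is smooth away from $0$. We have $H_1\le C$ at each $p(z^j)$, hence on the ball of radius 2, and $H_1(0)=0$. So $N\le C|\cdot|$ and $|\nabla N|\le C$.

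On $\{N=1\}$ we have $c\le|p|\le\varepsilon^{-1/2}\le L$. Thus (16) and (17) apply to every $z\in K$ with $N(p)=1$, once $n$ is large. On this level set $\nabla H_1+2\varepsilon p$ is parallel to $\nabla N$, and $p\cdot\nabla N=1$. Therefore

$$\nabla H_1+2\varepsilon p=(2+D)\nabla N.\tag{18}$$

Let $\hat x=\nabla(N^2)+w_1$. Then $|\hat x|\le C|p|$, and (18) gives $|\hat x-\bar x|\le C(|D|+\varepsilon|p|)$. By (16), (17) and Young's inequality, for $z\in K$ with $N(p)=1$,

$$f_{\kappa'}(z,\hat x)\le-\sigma^2+C|p|\big(|D|+\varepsilon|p|\big)\le C\Big(\varepsilon+\frac{|p|^2}{L^2}\Big)|\eta|^2.\tag{19}$$

For (i), choose $\varepsilon=1/L$. Then $|p|^2\le L$, and (19) is at most $\Delta|\eta|^2$ with $\Delta=C/L$.

For (ii), we have $w_1=0$, and $\kappa'\ge\kappa_*/2$ for large $n$. By (16), $\kappa'^2|\eta|^2<2|a||\bar x|$, so $|\nabla H_1|\ge c|p|$. Together with (17) and (18), this gives

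$$c|p|\le C+C|p|^2/L+2\varepsilon|p|.$$

Choose $\varepsilon=M^2/L^2$, so that $|p|/L\le1/M$. For a large fixed $M$ and large $n$, the last two terms are absorbed by the left side. Hence $|p|\le C$, and (19) is at most $\Delta|\eta|^2$ with $\Delta=C/L^2$.

In both cases set $\bar w(p)=N(p)\,w_1(p/N(p))$. By homogeneity,

$$f_{\kappa'}\big(z,\nabla(N^2)(p)+\bar w(p)\big)\le\Delta|\eta|^2\quad\text{for all }z\in K\text{ with }\eta\ne0.\tag{20}$$

**Step 4: extension to $\mathbb R^d$.** Let $\chi$ be a smooth function equal to 1 near $0$ and to 0 on $[1,\infty)$. For $p\in S$ and $y\in S^\perp$, put

$$\Psi(p+y)=\chi(|y|^2/|p|^2)\,\bar w(p)\cdot y,$$

with $\Psi=0$ when $p=0$. This function is even, homogeneous of degree two and smooth away from the origin. Its Hessian is thus bounded, so $\Phi=\Psi+M'|\cdot|^2$ is convex for some $M'$.

For $\theta>0$, the function

$$\tilde H(p+y)=N(p)^2+\theta\,\Phi(p+y/\theta)$$

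belongs to $\mathcal H$. Its gradient at $p\in S\setminus\{0\}$ is $\nabla(N^2)(p)+\bar w(p)+2\theta M'p$. By (20), for small $\theta$ it satisfies (4) at any given positive level whose square is below $\kappa'^2-\Delta$. Hence $\kappa_*^2\ge\kappa'^2-\Delta$, that is,

$$\kappa^2\le\kappa_*^2+\Delta+Cr.$$

Since $L=(\ln n)/40$ and $r=e^{-L}$, both bounds follow. ∎

*Remark 3.* Theorem 2 concerns the worst case over couplings of given norm, with no bound on the rates of variation. For one particular $F$, or with known rate bounds as in [1], other designs may do better.

The theorem also identifies the best attenuation in (2).

**Corollary 1.** *Let $S\neq\{0\}$. Suppose that a causal local controller achieves (2) with level $\rho>0$, together with*

$$\int_0^T|u|^2\le\mathrm{const}\cdot\Big(|x(0)|^2+\int_0^T|\varphi|^2\Big),$$

*uniformly over $T$, $\varphi$ and all $C^1$ memberships. Suppose also that networks of its copies are well posed. Then $\rho\ge1/\kappa_*$, and (5) achieves every level larger than $\rho$ for small $\tau$.*

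***Proof.*** Let $\kappa<1/\rho$. Summing (2) over $n$ copies bounds $x$ in $L^2$, uniformly over $\kappa$-scenarios and $|x(0)|\le1$. Then $\varphi$, $u$ and $\dot x$ are uniformly bounded in $L^2$, so $x$ is uniformly bounded. Hence $\kappa\le\kappa_n$ for all $n$, and Theorem 2 gives $\kappa\le\kappa_*$. Theorem 1(c) gives the last claim. ∎

## 4 Numerical example

Consider the two-rule subsystem

$$E=I,\qquad A^1=A^2=\begin{bmatrix}1&-7\\0&-6\end{bmatrix},\qquad B^1=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad B^2=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

Here $p=\eta$, the set $p(K)$ is the union of the two coordinate axes, and $S=\mathbb R^2$.

**Proposition 1.** *For this subsystem $\kappa_*^2=32$, whereas a quadratic $H$ in (4) requires $\kappa^2<29$. For all large $n$,*

$$32+\frac1{32\ln^2n}\le\kappa_n^2\le32+\frac C{\ln^2n}.$$

*The order in Theorem 2(ii) is therefore sharp.*

***Proof.*** Let $H\in\mathcal H$, with $\nabla H(1,0)=(\alpha,\beta)$ and $\nabla H(0,1)=(\beta',\gamma)$. By Euler's identity, $H(1,0)=\alpha/2$ and $H(0,1)=\gamma/2$. The tangent inequality at $(1,0)$, evaluated at $(0,1/2)$, gives $\beta\le\alpha+\gamma/4$.

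Let $f_1,f_2$ be the left sides of (4) at $(1,0)$ and $(0,1)$. Expanding gives

$$8f_1+3f_2=8(\alpha-2)^2+8(\beta-4)^2+3(\gamma-8)^2+3\beta'^2+48(\alpha+\gamma/4-\beta)+11(\kappa^2-32).$$

Hence $\kappa_*^2\le32$. If $H$ is quadratic, then $\beta'=\beta$. Since $8(\beta-4)^2+3\beta^2\ge384/11$, this forces $\kappa^2<32-384/121<29$.

Now set $\delta=1/(32\ln^2n)$ and $\kappa^2=32+\delta$. For $t\in[1/n,1]$, write $\zeta=\delta\ln t$ and

$$\xi(t)=t\Big(2(1+\zeta),\ 4\sqrt{1+\zeta+\delta/4}\Big).$$

Define the even, convex and coercive function

$$H(p)=\max\Big\{\tfrac12(8-\delta)\,p_{(2)}^2,\ \max_{1/n\le t\le1}\big[\,|\xi(t)\cdot p|-t^2(1+\zeta+\delta/2)\big]\Big\},$$

where $p_{(2)}$ is the second coordinate of $p$. We evaluate $f_\kappa$ at the subgradients of $H$ on the axes.

*At $p=(t,0)$ with $1/n\le t\le1$.* On the positive first axis, the brackets are the tangent lines of the positive, strictly convex function $t^2(1+\zeta-\delta/2)$, $t\in[1/n,1]$. So only the bracket with parameter $t$ is active, and $\nabla H=\xi(t)$. Put $y=\zeta+\delta/4$, and use $\sqrt{1+y}\ge1+y/2-y^2/2$ and $|y|,|\zeta|\le\delta\ln n$. Then

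$$\begin{aligned}f_\kappa/t^2&=4(1+\zeta)+4(1+\zeta)^2-56\sqrt{1+y}+16(1+y)+\kappa^2\\&\le-2\delta+4\zeta^2+28y^2\le-\delta .\end{aligned}$$

*At $p=(0,s)$.* Each bracket is negative if $s=0$. Otherwise it is at most

$$4s^2\,\frac{1+\zeta+\delta/4}{1+\zeta+\delta/2}<\tfrac12(8-\delta)s^2.$$

So $\nabla H=(0,(8-\delta)s)$, and $f_\kappa=(\delta^2-3\delta)s^2\le-\delta s^2$.

*At $p=(t,0)$ with $0<t<1/n$.* All subgradients lie on the segment from $0$ to $\xi(1/n)$, so $f_\kappa\le C/n^2$.

Suppose that $p_1,\dots,p_n$ lie on the axes and $\sum_iH(p_i)=1/2$. Then $|p_i|<1$ and $H(p_i)\le4|p_i|^2$, so $|\mathbf p|^2\ge1/8$. For all $x_i\in\partial H(p_i)$ and large $n$,

$$2\mathbf a\cdot x+2\kappa|\mathbf p||x|\le\sum_if_\kappa(z_i,x_i)\le-\delta/8+C/n<0.$$

By compactness, this strict inequality persists on the corresponding level set when $H$ is slightly mollified by an even kernel. Let $N$ be the norm whose unit ball is $\{\sum_iH(p_i)\le1/2\}$ for the mollified function. On its unit sphere, $\nabla(N^2)$ is a positive multiple of $(\nabla H(p_i))_i$. So, for small $\varepsilon$, the function $W=N^2+\varepsilon|\mathbf p|^2$ satisfies

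$$\mathbf a\cdot\nabla W+\kappa|\mathbf p||\nabla W|<0\qquad\text{for all }\mathbf z\in K^n\text{ with }\mathbf p\neq0.$$

Let $\mathbf B=\operatorname{diag}(B_i^h)$, $V=W^*$, $\mathbf p=\nabla V(x)$ and $u=-g\mathbf B^T\mathbf p$. As in Theorem 1(a), for large $g$ and every $\kappa$-scenario,

$$\dot V\le\mathbf a\cdot x+\kappa|\mathbf p||x|-g|\mathbf B^T\mathbf p|^2\le-cV,$$

where $c$ may now depend on $n$. Thus $\kappa$ is tolerated, which is the lower bound.

Letting $n\to\infty$ in Theorem 2(i) now gives $\kappa_*^2\ge32$. Theorem 2(ii) gives the upper bound. ∎

## 5 Conclusion

For T-S descriptors with invertible descriptor matrices and unrestricted membership rates, the local LMIs (5) approach the best attenuation of the interconnections. In networks of $n$ identical subsystems under worst-case norm-bounded coupling, no causal controller improves the limiting squared margin of this design by more than $O(1/\ln n)$. When $S=\mathbb R^d$ and $\kappa_*>0$, the exact worst-case order is $1/\ln^2n$. Whether this order holds without these two assumptions is left open.
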